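# The Value of Unlabeled Data in Feature Vector Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A feature vector is often a regular function on an index space, observed in Gaussian noise. Fan, Kon and Raphael proposed regularizing such vectors without labels, using a prior network and correlations between features, before a classifier is trained. We determine how much label-free information can contribute to the subsequent learning. The clean vector lies in a symmetric convex set $K$; its distribution and its relation to the label are arbitrary. If $K$ has entropy exponent $s$ and Kolmogorov width exponent $\kappa$, the minimax excess squared risk from $m$ labeled and $u$ unlabeled vectors is
$$m^{-\frac{2\kappa+1}{2\kappa+2}}+\min\big\{m^{-\frac{2s}{2s+1}},\,u^{-\frac{2s}{4s+1}}\big\}$$
up to a factor $m^{o(1)}$. The excess classification error is its square root. For smoothness classes defined by hierarchical cluster averaging, unlabeled data thus raise the effective smoothness from $s$ to $s+1/2$. A polynomial time label-free feature map, followed by a linear rule, attains this. Exact knowledge of all pairwise correlations gives precisely $s+1/4$, and correlations of no fixed order give the full gain.

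## 1. Introduction

In many learning problems the coordinates of a feature vector are indexed by a structured set $G$, such as an interval, an image grid or a gene network. The vector is then a function on $G$, measured as
$$x=f+\epsilon g, \tag{1.1}$$
where $g$ is white noise. Prior knowledge says that $f$ is regular, that is, it lies in a ball $K$ of some regularization norm.

Fan, Kon and Raphael [1] call a label-free preprocessing of $x$ an *unsupervised regularization*. They give conditions under which an intermediate amount of cluster averaging or kernel smoothing recovers $f$ best. In experiments, averaging also improves the prediction of cancer metastasis, and it improves it further when the clusters are adjusted by co-expression, the correlation of features across subjects. Their theorems concern the recovery of one vector and do not address these effects on prediction.

**Regularization and labels.** Three resources are involved: the prior $K$, unlabeled vectors, and labels. We ask what accuracy each combination permits. We assume nothing about the joint law of the clean vector $f\in K$ and its label $y$. In particular, classes need not form clusters, and $y$ need not depend continuously on $f$.

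**Prior work.** Smoothing expression vectors over a network before classification also appears in Rapaport et al. [2]. For functional covariates, finite smoothness of the regression function generally gives only sub-polynomial rates [3, 4]. Delaigle and Meister [5] showed, by Hermite expansion, that Gaussian noise permits polynomial rates for density estimation. Jirak et al. [6] obtain such rates for supersmooth regression functions. Both assume covariance tails of exponential type. Gadat, Gerchinovitz and Marteau [7] determine supervised rates over Sobolev balls when each class consists of a single clean vector.

On the limits of unlabeled data in general, see [8–10]. Gains are usually proved under an assumption that ties labels to clusters [11, 12]. Ţifrea et al. [13] find the joint dependence on labeled and unlabeled sample sizes for a symmetric mixture of two Gaussians. One of our lower bounds transfers that calculation to $K$. We know of no earlier semi-supervised minimax rate for (1.1) with arbitrary labels.

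Several of our methods have antecedents. Screening candidates with unlabeled data and then covering the survivors follows Balcan and Blum [14]. Extracting features from two views is standard in multi-view and contrastive learning [15–17]. We manufacture the two views by Gaussian data fission [18].

**Unlabeled data and co-expression.** Put
$$\psi(s)=\frac{2s}{2s+1}.$$
Suppose that $K$ can be covered by $e^n$ balls of radius about $n^{-s}$, and approximated by an $n$-dimensional subspace to accuracy about $n^{-\kappa}$. These are the exponents that govern optimal denoising and optimal *linear* denoising, respectively [19, 20]. The following statements are made precise in Sections 3–5.

**Theorem 1:** *For every symmetric convex prior with these exponents, the minimax excess squared risk from $m$ labeled and $u$ unlabeled vectors is $m^{o(1)}\delta(m,u)$, where*
$$\delta(m,u)=m^{-\psi(\kappa+1/2)}+\min\big\{m^{-\psi(s)},\,u^{-2s/(4s+1)}\big\}. \tag{1.2}$$
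*The minimax excess classification error is $m^{o(1)}\sqrt{\delta(m,u)}$.*

**Theorem 2:** *For smoothness classes defined by a hierarchy of clusters, where $\kappa=s$, this rate is attained in polynomial time by an unsupervised regularization followed by a linear rule.*

**Theorem 3:** *For these classes, the exact mean and covariance of $x$ together with $m$ labels give the exponent $\psi(s+1/4)$. All moments through order $D$ give at most $\psi(s+\frac12-\frac1{2D})$.*

The additional $1/2$ has a simple origin. A label can correlate with a statistic of $x$ only to the extent that the clean vectors move that statistic. The prior bounds the *sum* of these variances outside $n$ directions by about $n^{-2\kappa}$. Once the principal directions are known, only the *largest* remaining variance matters, and it is about $n^{-2\kappa-1}$.

Section 2 develops the geometry of noisy feature distributions. Sections 3–5 prove the three theorems, and Section 6 applies them to standard priors.

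## 2. Noisy feature vectors as Gaussian mixtures

We identify a feature vector with its coordinates in an orthonormal basis, finite or countable, and write $|f|$ for its Euclidean norm. The noise $g$ has independent $N(0,1)$ coordinates. The noise level is fixed and known, so we rescale to $\epsilon=1$.

**Definition 1:** A *prior* is a compact convex set $K=-K$, with $|f|\le L$ on $K$. A *model* is any law of $(f,y)$ on $K\times\{-1,1\}$, with $g$ independent of $(f,y)$. A learner knows $K$ and receives $m$ copies of $(x,y)$ and $u$ copies of $x$, all independent. The value $u=\infty$ means that the law of $x$ is given. With $\eta(x)=E(y\mid x)$, set
$$R(m,u)=\inf_{\hat\eta}\ \sup_{\text{models}}E\big(\hat\eta(x)-\eta(x)\big)^2,$$
where $x$ is a fresh observation. Define $R_{\rm cl}(m,u)$ in the same way, using the misclassification probability minus the Bayes error.

The classifier $\operatorname{sign}\hat\eta$ has excess error at most $E|\hat\eta-\eta|$, so $R_{\rm cl}^2\le R$. It therefore suffices to bound $R$ above and $R_{\rm cl}$ below.

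**Definition 2:** Let $N(K,r)$ be the least number of balls of radius $r$ covering $K$. Let $d_n(K)=\inf_{\dim V\le n}\sup_{f\in K}\operatorname{dist}(f,V)$. The prior has *exponents* $s\in(0,\infty)$ and $\kappa\in[0,\infty)$ if
$$\log N(K,r)=r^{-1/s+o(1)}\quad(r\to0),\qquad d_n(K)=n^{-\kappa+o(1)}\quad(n\to\infty). \tag{2.1}$$

Our upper bounds use only the inequalities "$\le$" in (2.1). Their constants $C,c$ and their $o(1)$ terms depend only on those inequalities and on $L$. They are therefore uniform over finite index spaces of all sizes.

Let $\gamma$ be the law of $g$. We write $\|\cdot\|_k$ for the norm of $L^k(\gamma)$, omitting $k=2$. Let $H_\alpha$ be the orthonormal Hermite products, indexed by finitely supported multi-indices. The density of $f+g$ with respect to $\gamma$ is
$$e_f(x)=e^{\langle f,x\rangle-|f|^2/2}=\sum_\alpha\frac{f^\alpha}{\sqrt{\alpha!}}H_\alpha(x).$$
Its part of degree $j$ corresponds isometrically to $f^{\otimes j}/\sqrt{j!}$. Hence $\langle e_f,e_{f'}\rangle=e^{\langle f,f'\rangle}$, and $f\mapsto e_f$ is Lipschitz on bounded sets. By *polynomials of degree at most $J$* we mean elements of the closed span of the $H_\alpha$ with $|\alpha|\le J$. They satisfy Nelson's inequality [21]
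$$\|v\|_k\le(k-1)^{J/2}\|v\|\qquad(k\ge2). \tag{2.2}$$

For a model, define
$$p=E\,e_f,\qquad q=E\,y e_f,\qquad \Sigma=E\,(e_f\otimes e_f).$$
Then $p$ is the density of $x$, and $\eta=q/p$. The operator $\Sigma$ on $L^2(\gamma)$ does not involve the labels, and $\operatorname{tr}\Sigma\le e^{L^2}$. By Cauchy–Schwarz,
$$\langle v,q\rangle^2\le E\langle v,e_f\rangle^2=\langle v,\Sigma v\rangle. \tag{2.3}$$
Since $\int e_f^k\,d\gamma=e^{k(k-1)|f|^2/2}$, Jensen's inequality gives $\|p\|,\|1/p\|\le C$.

Let $\mathcal Q$ be the set of all possible $q$. It contains every $p$, and lies in the closed absolutely convex hull of $\{e_f:f\in K\}$. Given a small accuracy $r$, let $J=J(r)$ be the least positive integer with
$$\sum_{j>J}(\sqrt3L)^j/\sqrt{j!}\le r.$$
Then $J=o(\log(1/r))$, so $C^J=r^{-o(1)}$ for each fixed $C$. By (2.2), the projection $\Pi_J$ onto degrees at most $J$ satisfies
$$\|h-\Pi_Jh\|_4\le r\qquad(h\in\mathcal Q). \tag{2.4}$$

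**Lemma 1.** *(a) Let $\hat p,\hat q$ have degree at most $J$, and let $\hat\eta(x)$ minimize $|t\hat p(x)-\hat q(x)|$ over $t\in[-1,1]$. Then*
$$\int(\hat\eta-\eta)^2p\,d\gamma\le C3^J\big(\|\hat p-p\|^2+\|\hat q-q\|^2+r^2\big).$$
*(b) If $h\in2\mathcal Q$ and $\|h\|\le r$, then $\int h^2/p\,d\gamma\le C3^Jr^2$. If $\|h\|=r$, then also $\|h\|_1\ge c3^{-J}r$.*

**Proof:** (a) Put $\Delta=|\hat p-p|+|\hat q-q|$. Minimality gives $|\hat\eta\hat p-\hat q|\le|\eta\hat p-\hat q|\le\Delta$, so $p|\hat\eta-\eta|\le2\Delta$. The integral is thus at most $4\|\Delta\|_4^2\|1/p\|$. Now apply (2.2) and (2.4).

(b) The same two inequalities give $\|h\|_4\le(3^{J/2}+2)r$. Use $\int h^2/p\,d\gamma\le\|h\|_4^2\|1/p\|$ and $\|h\|^3\le\|h\|_1\|h\|_4^2$. ∎

Next we transfer regularity from $K$ to $\mathcal Q$. Put $\omega(\alpha)=\prod_i(2i)^{\alpha_i}$, and let $V_T$ be the span of the $H_\alpha$ with $\omega(\alpha)\le T$. For every $\zeta>0$,
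$$\dim V_T\le T^{1+\zeta}\sum_\alpha\omega(\alpha)^{-1-\zeta}=T^{1+\zeta}\prod_i\big(1-(2i)^{-1-\zeta}\big)^{-1}.$$
Thus $\dim V_T\le T^{1+o(1)}$.

**Lemma 2.** *Let $A$ be diagonal with entries $0<a_i\le(2i)^{-\beta}$, where $\beta>0$. Define $\Gamma H_\alpha=a^\alpha H_\alpha$, so that $\Gamma e_f=e_{Af}$. Then $\operatorname{dist}(\Gamma h,V_T)\le T^{-\beta}\|h\|$. If a set is covered by $e^T$ balls of radius $\rho$, its image under $\Gamma$ is covered by $\exp(T^{1+o(1)})$ balls of radius $2\rho T^{-\beta}$.*

**Proof:** The first claim follows from $a^\alpha\le\omega(\alpha)^{-\beta}$. The image of a ball of radius $\rho$ therefore lies within $\rho T^{-\beta}$ of a translate of the $\rho$-ball of $V_T$. That ball is covered by $(3T^\beta)^{\dim V_T}$ balls of radius $\rho T^{-\beta}$. ∎

**Lemma 3.** *Uniformly over models, the decreasingly ordered eigenvalues of $\Sigma$ satisfy $\lambda_n(\Sigma)\le n^{-2\kappa-1+o(1)}$.*

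**Proof:** For $\kappa=0$, use the trace bound. Otherwise take nearly optimal subspaces of dimensions $1,2,4,\dots$ and form their successive sums. This gives a basis in which $\sum_{i\ge k}f_i^2\le k^{-2\kappa+o(1)}$ on $K$. For $0<\beta<\kappa$ and $a_i=(2i)^{-\beta}$, dyadic summation gives $|A^{-1}f|\le C$. By Lemma 2,
$$\operatorname{dist}(e_f,V_T)\le CT^{-\beta}\qquad(f\in K). \tag{2.5}$$
Hence $\sum_{i>\dim V_T}\lambda_i(\Sigma)\le CT^{-2\beta}$. Choose $T=n^{1-o(1)}$ with $\dim V_T\le n/2$. Then $\lambda_n(\Sigma)\le CT^{-2\beta}/n$, and $\beta<\kappa$ is arbitrary. ∎

Write $w(K')=E\sup_{f\in K'}\langle g,f\rangle$. We use three published facts.

(i) If $0\in K'$ and $K'$ has radius at most $C$, then
$$\log N\big(\operatorname{absconv}\{e_f:f\in K'\},\rho\big)\le C'(1+w(K'))^2\rho^{-2}. \tag{2.6}$$
Indeed, the Sudakov–Fernique comparison bounds the Gaussian width of this hull by a constant times $1+w(K')$, and Sudakov's inequality applies [22].

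(ii) If a bounded symmetric subset of a Hilbert space has log covering numbers $O(r^{-a})$ with $a>2$, so does its convex hull [23].

(iii) For a symmetric convex body $K\subset\mathbb R^n$ there is a positive definite $B$ with $w(BK)\,w((BK)^\circ)\le Cn\log2n$, where $^\circ$ denotes the polar. This is the $\ell$-position theorem of Figiel, Tomczak-Jaegermann and Pisier [22].

**Lemma 4.** $\log N(\mathcal Q,r)\le r^{-1/s-o(1)}$.

**Proof:** Decreasing $s$ slightly, assume that $s\ne1/2$ and that, for every $k\ge1$, $K$ is covered by $e^k$ balls of radius $Ck^{-s}$. If $s<1/2$, apply (ii) to $\{\pm e_f:f\in K\}$.

Let $s>1/2$. We use the halving method of Milman and Pisier [22]. By compactness it suffices to prove a bound independent of the dimension for $K\subset\mathbb R^n$, where $n$ is a power of two. Adding a ball of radius $n^{-s}$ makes $K$ a body and preserves the covering hypothesis for $k\le n$.

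Normalize $B$ in (iii) by $w((BK)^\circ)=\sqrt n$. Let $F$ be spanned by eigenvectors for its $n/2$ smallest eigenvalues, and let $\lambda$ be the largest of these. Writing $P$ for orthogonal projections, we have
$$w(P_{F^\perp}K)\le w(BK)/\lambda\le C\lambda^{-1}\sqrt n\log2n.$$
The gauge of $BK\cap F$ has Gaussian mean at most $\sqrt n$. By polar coordinates and Jensen's inequality, its volume radius (the radius of a ball of equal volume) is at least $c$. Since $BP_FK\supset BK\cap F$, the volume radius of $P_FK$ is at least $c/\lambda$. The covering hypothesis with $k=n/2$ bounds it above by $Cn^{-s}$. Therefore
$$w(P_{F^\perp}K)\le Cn^{1/2-s}\log2n.$$

Repeat with $P_FK$, which satisfies the same hypothesis. We obtain an orthogonal decomposition into spaces $E_t$, with $\dim E_0=1$ and $\dim E_t=2^{t-1}$ for $t\ge1$, such that $w(P_{E_t}K)\le C(t+1)2^{t(1/2-s)}$.

Fix $0<\beta<s-1/2$ and let $A=2^{-\beta(t+1)}$ on $E_t$. Summing over $t$ gives $w(A^{-1}K)\le C$, so $A^{-1}K$ also has bounded radius. By (2.6), its associated hull is covered by $e^T$ balls of radius $CT^{-1/2}$. Lemma 2, in a basis adapted to the $E_t$, now covers $\mathcal Q$ by $\exp(T^{1+o(1)})$ balls of radius $CT^{-\beta-1/2}$. Let $\beta\uparrow s-1/2$. ∎

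## 3. Unsupervised regularization: general priors

We first explain how $\Sigma$ can be measured from unlabeled data. Draw an independent copy $g'$ of the noise and put $x^\pm=(x\pm g')/\sqrt2$. Given $f$, these are independent, each with density $e_{f/\sqrt2}$. For $v=\sum v_\alpha H_\alpha$, set $v^\sharp=\sum2^{|\alpha|/2}v_\alpha H_\alpha$. Then $E(v^\sharp(x^\pm)\mid f)=\langle v,e_f\rangle$, and so
$$E\,v^\sharp(x^+)\,h^\sharp(x^-)=\langle v,\Sigma h\rangle. \tag{3.1}$$
If $v$ has norm one and degree at most $J$, then Cauchy–Schwarz and (2.2) give
$$E\big(|v^\sharp(x^\pm)|^k\mid f\big)\le C_k^J. \tag{3.2}$$

We estimate means by the median-of-means method [24]. For $M$ statistics of variance at most $\sigma^2$, a sample of size $C(1+\sigma^2/t^2)\log(M/r)$ estimates all their means within $t$, with probability at least $1-r^2$. For a finite set $\mathcal S\subset L^2(\gamma)$, let $U(\mathcal S)$ be the set of unit vectors $(h-h')/\|h-h'\|$ with $h\ne h'$ in $\mathcal S$.

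**Lemma 5.** *Let $\mathcal S$ be a finite set of polynomials of degree at most $J$, chosen independently of the labeled sample. If $m\ge C3^Jr^{-2}\log(|\mathcal S|/r)$, one can select $\hat q\in\mathcal S$ with*
$$\|\hat q-q\|\le3\operatorname{dist}(q,\mathcal S)+2r$$
*with probability at least $1-r^2$. The same holds for $p$, using unlabeled observations.*

**Proof:** This is the minimum distance method [25]. For $v\in U(\mathcal S)$, the variable $yv(x)$ has mean $\langle v,q\rangle$ and variance at most $\|v\|_4^2\|p\|\le C3^J$. Obtain estimates $\hat a(v)$ of all these means within $r$. Let $\hat q$ minimize $\max_v|\langle v,h\rangle-\hat a(v)|$ over $h\in\mathcal S$.

At the point $h^*\in\mathcal S$ nearest to $q$, this maximum is at most $\|h^*-q\|+r$. Testing in the direction $\hat q-h^*$ gives $\|\hat q-h^*\|\le2\|h^*-q\|+2r$. For $p$, replace $y$ by $1$. ∎

For lower bounds we use a form of Fano's inequality. A classifier $\phi$ with values $\pm1$ has excess error $\frac12(\|q\|_1-\langle\phi,q\rangle)$. A labeled observation has density $p+yq$ with respect to $\gamma$ times a fair sign. Its Kullback–Leibler divergence from a density $p_0(x)$ is therefore at most
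$$\int\frac{(p-p_0)^2+q^2}{p_0}\,d\gamma. \tag{3.3}$$
For an unlabeled observation, omit $q^2$.

**Lemma 6.** *Consider a finite family of models, and let $B\ge3$. Suppose that each classifier has excess error below $t$ for at most a fraction $e^{-B}$ of the family. Suppose also that, under each model, the data have divergence at most $B/4$ from one fixed law. Then the minimax excess error is at least $t/2$.*

**Proof:** Choose the model uniformly, and let $a$ be the probability that the learner has excess error below $t$. If the data are drawn instead from the fixed law, this probability is at most $e^{-B}$. Data processing gives $aB-\log2\le B/4$, so $a\le1/2$. ∎

**Theorem 1:** *Let $K$ be a prior with exponents $s$ and $\kappa$. As $m\to\infty$, uniformly in $0\le u\le\infty$,*
$$R(m,u)=m^{o(1)}\delta(m,u),\qquad R_{\rm cl}(m,u)=m^{o(1)}\sqrt{\delta(m,u)},$$
*where $\delta(m,u)$ is given by (1.2).*

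**Remark.** The proof gives $R(m,0)\le m^{-\psi(s)+o(1)}$, so necessarily $\kappa\ge s-1/2$. Unlabeled data improve the exponent exactly when this inequality is strict. The improvement then begins at $u=m^{(4s+1)/(2s+1)}$.

**Proof:** *Upper bound.* Fix a small $\zeta>0$ and put $r^2=m^\zeta\delta(m,u)$. Then $r$ lies between two fixed negative powers of $m$. By Lemma 4 and (2.4), there is a set $\mathcal N$ of polynomials of degree at most $J$ and norm at most $C$ such that $\log|\mathcal N|\le r^{-1/s-o(1)}$ and every element of $\mathcal Q$ is within $2r$ of $\mathcal N$.

If the minimum in (1.2) equals $m^{-\psi(s)}$, then $m$ exceeds $r^{-2-1/s}$ by a positive power of $m$. Lemma 5 applied to $\mathcal N$ estimates both $p$ and $q$ within $Cr$.

Otherwise $u$ exceeds $r^{-4-1/s}$ by a positive power of $m$. (If $u=\infty$, draw such a sample from the given law.) Estimate $p$ by Lemma 5. By (3.1) and (3.2), with probability at least $1-r^2$ we also obtain numbers $\hat\sigma(v)$ satisfying
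$$|\hat\sigma(v)-\langle v,\Sigma v\rangle|\le r^2\qquad(v\in U(\mathcal N)).$$
We work on this event. Call $v\in U(\mathcal N)$ *quiet* if $\hat\sigma(v)\le3r^2$. Retain those $h\in\mathcal N$ for which $|\langle v,h\rangle|\le4r$ in every quiet direction. Let $\mathcal S$ be a maximal set of retained points with mutual distances greater than $8r$. No labels have been used.

By (2.3), $|\langle v,q\rangle|\le2r$ for every quiet $v$. The point of $\mathcal N$ nearest to $q$ is therefore retained, and $\operatorname{dist}(q,\mathcal S)\le10r$.

We claim that $\mathcal S$ is small. Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue greater than $r^2$. By Lemma 3 its rank $n$ is at most $r^{-2/(2\kappa+1)-o(1)}$. For distinct $h,h'\in\mathcal S$, the direction $v=(h-h')/\|h-h'\|$ is not quiet, since otherwise $\|h-h'\|=\langle v,h-h'\rangle\le8r$. Hence
$$2r^2<\langle v,\Sigma v\rangle\le r^2+e^{L^2}\|Pv\|^2.$$
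It follows that $\|Ph-Ph'\|\ge cr^2$. The points $Ph$ lie in a bounded ball of an $n$-dimensional space, so comparison of volumes gives
$$\log|\mathcal S|\le Cn\log(1/r)\le r^{-2/(2\kappa+1)-o(1)}.$$
The learner never has to find $P$.

Since $r^2\ge m^{\zeta-\psi(\kappa+1/2)}$, Lemma 5 applies to $\mathcal S$ and estimates $q$ within $Cr$. In both cases Lemma 1(a) gives loss at most $r^{2-o(1)}$. The exceptional events contribute at most $Cr^2$, because the loss is at most $4$. Let $\zeta\downarrow0$.

*Lower bound when the law of $x$ is known.* Choose $f_1,\dots,f_n\in K$, each at distance at least $d_n=d_n(K)$ from the span of its predecessors. Let $f=\xi f_i$, where $i$ is uniform and $\xi$ is a fair sign. For $\tau\in[-1,1]^n$, let $E(y\mid i,\xi)=\xi\tau_i$. Then $p$ does not depend on $\tau$, and
$$q=S\tau:=\frac1{2n}\sum_i\tau_i(e_{f_i}-e_{-f_i}).$$

The part of degree one corresponds to $n^{-1}\sum\tau_if_i$. By Gram–Schmidt, the singular values $\sigma_1\ge\dots\ge\sigma_n$ of $S$ have product at least $(d_n/n)^n$. Also $\sigma_1\le e^{L^2/2}n^{-1/2}\le1$ for large $n$. With $k=\lfloor n/\log n\rfloor$ we obtain
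$$\sigma_k\ge\sigma:=(d_n/n)^{n/(n-k+1)}=n^{-\kappa-1+o(1)}.$$

Write $Sb_j=\sigma_jv_j$ with orthonormal singular vectors, and put $t=\sigma/\sqrt{2\log4n}$. For $\theta\in\{-1,1\}^k$ take
$$\tau=t\sum_{j\le k}\theta_jb_j/\sigma_j,\qquad q_\theta=t\sum_{j\le k}\theta_jv_j.$$
Hoeffding's inequality shows that at least half of all $\theta$ give $\tau\in[-1,1]^n$. These form our family.

Each member has $\|q_\theta\|=r:=t\sqrt k=n^{-\kappa-1/2+o(1)}$. By Lemma 1(b), $\|q_\theta\|_1\ge r_1:=c3^{-J}r$. Excess error below $r_1/4$ thus requires $\langle\phi,q_\theta\rangle>r_1/2$. Since $\sum_j\langle\phi,v_j\rangle^2\le1$, Hoeffding's inequality bounds the fraction of the family with this property by
$$2e^{-r_1^2/(8t^2)}=\exp(-n^{1-o(1)}).$$
By (3.3) with $p_0=p$ and Lemma 1(b), the labeled sample has divergence at most $mn^{-2\kappa-1+o(1)}$. So Lemma 6 applies with $n=\lceil m^{1/(2\kappa+2)+\zeta}\rceil$. Letting $\zeta\downarrow0$ gives, for every $u$,
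$$R_{\rm cl}(m,u)^2\ge m^{-\psi(\kappa+1/2)-o(1)}. \tag{3.4}$$

*Lower bound for finite $u$.* Let $M(r)$ be the largest size of an $r$-separated subset of $K_r=\{f\in K:|f|\le4r\}$. By scaling, $M$ is nonincreasing. The part of $K$ within $8\rho$ of a point $f_0\in K$ lies in $f_0+2K_\rho$. It is therefore covered by $M(\rho)$ balls of radius $4\rho$ centered in $K$. Iteration gives $\log N(K,4r)\le C\log(1/r)\log M(r)$, so
$$\log M(r)\ge r^{-1/s+o(1)}.$$

Divide such a packing into 16 spherical shells of thickness $r/4$. Take the most populated shell and shrink its points radially to its inner boundary. We get at least $M(r)/16$ vectors $\mu\in K$, pairwise at least $r/2$ apart, with a common norm in $[r/4,4r]$. Their mutual angles are at least $1/8$.

Let $y$ be a fair sign and $f=y\mu$. Then
$$q=e^{-|\mu|^2/2}\sinh\langle\mu,x\rangle,\qquad\|q\|^2=\sinh|\mu|^2,\qquad\|p-1\|^2=\cosh|\mu|^2-1.$$
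By (3.3) with $p_0=1$, the data have divergence at most $C(mr^2+ur^4)$. For $\mu\ne\mu'$, the two excess errors of any classifier sum to at least
$$e^{-8r^2}\int_{\langle\mu,x\rangle\langle\mu',x\rangle<0}\min\big(|\langle\mu,x\rangle|,|\langle\mu',x\rangle|\big)\,d\gamma\ge cr.$$
So a classifier has excess error below $cr/2$ for at most one $\mu$. Lemma 6 gives $R_{\rm cl}\ge cr/4$ whenever $r$ is small and $mr^2+ur^4\le c'\log M(r)$.

If the minimum in (1.2) is below $m^{-\psi(\kappa+1/2)}$, then (3.4) suffices. Otherwise take $r^2$ to be $m^{-\zeta}$ times that minimum. The condition then holds for large $m$, and letting $\zeta\downarrow0$ completes the proof. ∎

## 4. Local averaging with co-expression: graphs

The estimator of Theorem 1 searches an exponentially large set. For priors defined by cluster averaging there is a direct construction.

Take nested partitions of $G$ with $k_t$ clusters at level $t$, where $k_0=1$ and $k_{t+1}\le bk_t$. Let $f_t$ be the cluster average of $f$ at level $t$, that is, the martingale of [1]. Choose an orthonormal basis whose first $k_t$ vectors span the step functions of level $t$.

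**Definition 3:** For $s>0$, let
$$K^s=\Big\{f:\ \sum_{i\ge k}f_i^2\le L^2k^{-2s}\ \text{ for all }k\ge1\Big\}.$$

Up to a factor $b^s$ in $L$, this is the class given by $|f|\le L$ and $|f-f_t|\le Lk_t^{-s}$. In infinite dimension both of its exponents equal $s$. One may equally use a Laplacian eigenbasis, as in [2].

Fix integers $1\le n\le T\le u$, and put $J=J(T^{-s})$. The regularization has three steps, none of which uses labels.

1. Average $x$ at a level with at least $T$ clusters (singletons, if $|G|<T$), and keep the first $T$ coordinates.
2. Form the products $H_\alpha(x)$ with $\omega(\alpha)\le T$ and $|\alpha|\le J$. Call their span $V$.
3. Average the matrix $\big(H_\alpha^\sharp(x^+)H_{\alpha'}^\sharp(x^-)\big)_{\alpha,\alpha'}$ over the unlabeled sample, and symmetrize it to obtain $\hat\Sigma$. Let $v_1,\dots,v_n\in V$ be its leading orthonormal eigenvectors, or all of them if there are fewer than $n$.

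The regularized feature vector is $(v_1(x),\dots,v_n(x))$. The labeled data $(x_l,y_l)$ enter only through the linear rule
$$\hat q(x)=\sum_j\Big(\frac1m\sum_{l=1}^my_lv_j(x_l)\Big)v_j(x).$$
Classify by $\operatorname{sign}\hat q$. For regression, let $\hat p\in V$ have as its coefficients the unlabeled sample means of the $H_\alpha$, and use Lemma 1(a).

**Theorem 2:** *Uniformly over index spaces and models on $K^s$, the expected regression loss and the square of the expected excess classification error are at most*
$$T^{o(1)}\Big(T^{-2s}+\sqrt{T/u}+n^{-2s-1}+\frac nm\Big). \tag{4.1}$$
*If step 3 is omitted, so that all of $V$ is used, and $\hat p$ is computed from the labeled vectors, the bound is $T^{o(1)}(T^{-2s}+T/m)$. For suitable parameters, one of these two procedures attains $m^{o(1)}\delta(m,u)$ with $\kappa=s$. Given the cluster averages, it uses a number of arithmetic operations polynomial in $m$.*

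**Proof:** Put $N=\dim V\le T^{1+o(1)}$. By (2.4) and (2.5), both $p$ and $q$ lie within $T^{-s+o(1)}$ of $V$. By (3.1), $E\hat\Sigma$ is the compression $\Sigma_V$ of $\Sigma$ to $V$.

For independent centered $N\times N$ matrices $Z_l$, Tropp [26] proves
$$E\Big\|\sum_lZ_l\Big\|\le C\sqrt{\nu\log2N}+C\log(2N)\big(E\max_l\|Z_l\|^2\big)^{1/2},$$
where $\nu=\max(\|\sum EZ_lZ_l^\top\|,\|\sum EZ_l^\top Z_l\|)$. Apply this to the centered matrices of step 3. Conditional independence and (3.2) give $\nu\le C^JuN$. They also give $(E\max_l\|Z_l\|^2)^{1/2}\le C_k^Ju^{1/k}N$ for each fixed $k\ge2$. Since $u\ge T$ and $k$ is arbitrary,
$$E\|\hat\Sigma-\Sigma_V\|\le T^{o(1)}\sqrt{T/u}.$$

Let $v\in V$ be a unit vector orthogonal to $v_1,\dots,v_n$. By (2.3), Weyl's inequality and interlacing,
$$\langle v,q\rangle^2\le\langle v,\Sigma v\rangle\le\lambda_{n+1}(\Sigma)+2\|\hat\Sigma-\Sigma_V\|. \tag{4.2}$$
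Together with Lemma 3, this bounds the squared bias of $\hat q$ by the first three terms of (4.1).

Given the unlabeled data, each coefficient of $\hat q$ has variance at most $C3^J/m$. This yields the last term. Similarly $\hat p$ has total variance at most $C3^JN/u$. Now use Lemma 1(a), and note that $\operatorname{sign}\hat q$ has excess error at most $\|\hat q-q\|$. Without step 3, only the distance to $V$ and the variance $C3^JN/m$ remain.

Finally write $\delta=\delta(m,u)$, and take $T=\lceil\delta^{-1/(2s)}\rceil$ and $n=\lceil\delta^{-1/(2s+1)}\rceil$. If the minimum in (1.2) is $m^{-\psi(s)}$, omit step 3. Otherwise $u\ge\delta^{-2-1/(2s)}$, and we use only that many unlabeled vectors, rounded up. Every term is then $O(\delta)$, and all dimensions and sample sizes are polynomial in $m$. ∎

**Remark.** The right side of (4.2) does not involve $y$. A single regularization thus serves every labeling of the same population.

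## 5. Co-expression of fixed order

Step 3 uses correlations of products of features, of slowly growing order. The co-expression adjustment in [1] uses only pairwise correlations. We now show that this distinction changes the rate.

**Definition 4:** Let $R^{(D)}(m)$ and $R^{(D)}_{\rm cl}(m)$ be the minimax risks over the infinite-dimensional prior $K^s$ when the learner receives $m$ labeled observations and the exact values of all moments of $x$ of order at most $D$.

**Theorem 3:** *Both $R^{(2)}(m)$ and $R^{(2)}_{\rm cl}(m)^2$ equal $m^{-\psi(s+1/4)+o(1)}$. For every fixed $D\ge2$,*
$$R^{(D)}(m)\ge R^{(D)}_{\rm cl}(m)^2\ge m^{-\psi\left(s+\frac12-\frac1{2D}\right)-o(1)}.$$

**Proof:** *Upper bound for $D=2$.* As is usual for mixtures [27], we project onto principal components, here after a rescaling. Fix $0<\beta<s$, let $A$ have entries $(2i)^{-\beta}$, and put $z=A^{-1}f$. Then $|z|\le C$. The operator $E\,z\otimes z$ is known, since $Ef_if_j=Ex_ix_j-1_{i=j}$.

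Let $P$ project onto its $k$ leading eigenvectors, and put $z'=z-Pz$. Then $\|E\,z'\otimes z'\|\le C/k$. For any Hilbert-valued random variable $Z$, Cauchy–Schwarz in each coordinate of $Z$ gives
$$\|E\,Z\otimes z'\|_{\rm HS}^2\le(C/k)\,E|Z|^2.$$
The difference $y\big(z^{\otimes j}-(Pz)^{\otimes j}\big)$ telescopes into $j$ terms. Up to the order of its factors, each has the form $Z\otimes z'$ with $|Z|\le C^{j-1}$. Hence
$$\|E\,ye_z-E\,ye_{Pz}\|\le Ck^{-1/2}\sum_{j\ge1}\frac{jC^{j-1}}{\sqrt{j!}}\le C'k^{-1/2}.$$

The vector $Pz$ lies in a known $k$-dimensional ball of Gaussian width at most $C\sqrt k$. By (2.6), the possible values of $E\,ye_z$ are therefore covered by $e^{Ck^2}$ known balls of radius $Ck^{-1/2}$. Now $q=\Gamma E\,ye_z$. By Lemma 2 with $T=Ck^2$, it lies in a known union of $\exp(T^{1+o(1)})$ balls of radius $r=CT^{-\beta-1/4}$. The same is true of $p$.

Project the centers by $\Pi_J$, and apply Lemmas 5 and 1(a). A sample of size $T^{1+o(1)}r^{-2}$ gives risk $r^{2-o(1)}$. This is the exponent $\psi(\beta+1/4)$. Let $\beta\uparrow s$.

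*Lower bound.* Constants may now depend on $D$. Let $a$ be a large integer, and put
$$d=D-1,\qquad b=\lfloor a/\log^2a\rfloor,\qquad M=a^db,\qquad\rho=LD^{-1/2}(Da)^{-s}.$$
Divide the initial coordinates into $d$ blocks of length $a$, followed by one block of length $b$. The parameter $\theta\in\{-1,1\}^M$ assigns a vector $\theta_i\in\{-1,1\}^b$ to each $i=(i_1,\dots,i_d)\in\{1,\dots,a\}^d$.

Draw $i$ uniformly, and draw independent fair signs $\xi_1,\dots,\xi_D$. With $\mathbf 1_j$ denoting a coordinate vector, set
$$f=\rho\big(\xi_1\mathbf 1_{i_1},\dots,\xi_d\mathbf 1_{i_d},\ \xi_D\theta_i/\sqrt b\big),\qquad y=\xi_1\cdots\xi_D.$$
Then $f\in K^s$. Writing $x_l$ for block $l$ of $x$, we have
$$q_\theta=a^{-d}e^{-D\rho^2/2}\sum_i\sinh\Big(\frac{\rho\langle\theta_i,x_D\rangle}{\sqrt b}\Big)\prod_{l\le d}\sinh(\rho x_{l,i_l}).$$
The summands are orthogonal by parity, so $\|q_\theta\|^2=a^{-d}\sinh^D(\rho^2)$. The part of degree $D$ is
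$$q_\theta^0=\frac r{\sqrt M}\sum_{i,j}\theta_{ij}\,x_{1,i_1}\cdots x_{d,i_d}\,x_{D,j},\qquad r^2=\rho^{2D}a^{-d}.$$
Its monomials are orthonormal. Thus $\|q^0_\theta\|=r$ and $\|q_\theta-q_\theta^0\|=O(\rho^2r)=o(r)$. By (2.2) and Hölder's inequality, $\|q^0_\theta\|_1\ge3^{-D}r$.

For large $a$, excess error below $3^{-D}r/8$ therefore forces $\langle\phi,q_\theta^0\rangle\ge3^{-D}r/2$. By Hoeffding's inequality, a given classifier achieves this for at most a fraction $e^{-cM}$ of all $\theta$.

It remains to find many $\theta$ with identical moments and nearby marginals. The density $p_\theta$ is an average of $a^d$ terms, each depending on its own $\theta_i$. In each term, the part of degree greater than $D$ has norm $O(\rho^{D+1})$. For uniform $\theta$, the corresponding part of $p_\theta$ thus has variance $O(\rho^2r^2)$. For at least half of all $\theta$ it lies within $r/2$ of its mean. Keep these $\theta$.

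A moment of $f$ with no factor from the last block does not depend on $\theta$. A moment with exactly one such factor vanishes. At most $Cb^2a^{D-2}$ moments of order at most $D$ remain, and each is a fixed multiple of an integer in $[-a^d,a^d]$. The number of possible lists of moments is therefore at most
$$\exp(Cb^2a^{d-1}\log a)=e^{o(M)}.$$
By the pigeonhole principle, some set $\Theta$ of the kept parameters, of size $2^Me^{-o(M)}$, has one common list. The moments of $x$ through order $D$ then agree on $\Theta$, as do the parts of $p_\theta$ of degree at most $D$. In particular $\|p_\theta-p_{\theta'}\|\le r$ on $\Theta$.

By (3.3) and Lemma 1(b), the labeled sample has divergence at most $mr^{2-o(1)}$ from a fixed law. Lemma 6 applies to $\Theta$ with $B=cM/2$, provided that $m\le a^{2sD+d+D-\zeta}$ for a fixed $\zeta>0$. It gives excess error at least $cr$, where $r^2\asymp a^{-2sD-d}$. Take the least such $a$ and let $\zeta\downarrow0$. Since
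$$\frac{2sD+d}{2sD+d+D}=\psi\Big(s+\frac12-\frac1{2D}\Big),$$
the lower bound follows. For $D=2$ it matches the upper bound. ∎

## 6. Application: smoothness priors and expression data

Consider first expression profiles with $s=1$ relative to a cluster hierarchy. This is the regularity of the continuously differentiable functions on an interval studied in [1]. Table 1 lists the optimal rates.

| Information besides the prior and $m$ labeled vectors | Excess squared risk | Excess classification error |
|---|---|---|
| At most $m^{5/3}$ unlabeled vectors | $m^{-2/3}$ | $m^{-1/3}$ |
| Exact means and pairwise co-expression | $m^{-5/7}$ | $m^{-5/14}$ |
| $u$ unlabeled vectors, $m^{5/3}\le u\le m^{15/8}$ | $u^{-2/5}$ | $u^{-1/5}$ |
| At least $m^{15/8}$ unlabeled vectors | $m^{-3/4}$ | $m^{-3/8}$ |

**Table 1**: Minimax rates over $K^1$, up to factors $m^{o(1)}$.

Theorem 1 also separates priors that are equally hard to denoise. For the ball of the Sobolev space $W^\alpha_p([0,1]^d)$, with $\alpha/d>(1/p-1/2)_+$, the classical exponents are [28, 29]
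$$s=\alpha/d,\qquad\kappa=s-(1/p-1/2)_+.$$
Unlabeled data therefore add $\min(1/2,\,1-1/p)$ to the effective smoothness. On an interval, Lipschitz profiles and profiles of bounded variation both have supervised rate $m^{-2/3}$. Unlabeled data improve the first to $m^{-3/4}$, and no amount of them improves the exponent of the second.

These are worst-case exponents at a fixed, known Gaussian noise level. The suppressed factors do not depend on the number of features, but they grow quickly with the ratio of the radius of $K$ to the noise level. On a finite graph, the lower bounds apply while the graph has room for the constructions above. We make no numerical claim about the cancer data of [1]. The exact value of moments of order $D\ge3$ remains open, as does an efficient algorithm for Theorem 1 when $\kappa<s$.
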